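\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\cC{\mathcal C}
\def\cK{\mathcal K}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\GHe}{GHe}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Be}{Be}
\DeclareMathOperator{\Bo}{Bo}
\DeclareMathOperator{\TBo}{TBo}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}

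\title{Scalarization and Density of Proper Efficient Points without Compactness: A Characterization of the Ordering Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the closed ordering cones in a Banach space for which the Arrow--Barankin--Blackwell density theorem holds with no compactness assumption on the set. Proper efficient points are dense among the efficient points of every closed bounded set, convex or not, if and only if the cone satisfies a rotundity condition. The same condition is equivalent to Henig's cone separation theorem. It is also equivalent to the scalarization of all $\cQ$-minimal points, for all dilations $\cQ$, by sums of a linear functional and an equivalent norm. Every Bishop--Phelps cone in a locally uniformly rotund space satisfies it. We also characterize the cones for which density holds for all closed convex sets, and those for which it holds for all weakly compact sets. In particular, in a reflexive space the bounded base assumed in Petschke's theorem is necessary.
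\end{abstract}

\section{Introduction}
A notion of proper efficiency is useful when its points solve scalar problems and approximate all the efficient points. The model result is due to Arrow, Barankin, and Blackwell \cite{ABB}: in a compact convex subset of $\R^n$, the minimizers of strictly positive functionals are dense among the efficient points. Its infinite-dimensional versions form a large literature, surveyed in \cite{Dan}. Jahn \cite{Jahn88} and Petschke \cite{Pet} obtained norm density for weakly compact convex sets when the ordering cone has a bounded base. Nonconvex sets were treated in \cite{BZ,GM,GTZ,KKM}. All these theorems impose some form of compactness on the set, on a section of it, or on a base of the cone. Less is known about necessity. Daniilidis, De Bernardi, and Miglierina \cite{DDM} raised this issue and showed that density can fail for the cone $\ell_2^+$, which has no bounded base.

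For nonconvex sets, linear functionals are replaced by functions $f(x-x_0)+\alpha\|x-x_0\|$, following Kasimbeyli \cite{Kas}. Garc\'ia-Casta\~no, Melguizo-Padial, and Parzanese \cite{GMP} proved that a $\cQ$-minimal point in the sense of Ha \cite{Ha} minimizes such a function when the ordering cone and its dilation $\cQ$ have a strict separation property (SSP). They asked under which conditions $\cQ$-minimal points can be characterized in this way \cite[Problem 3.12]{GMP}. The underlying task is to place a convex cone between the ordering cone and an arbitrary open dilation of it. Henig \cite{Hen} did this in finite dimensions. Later results assume a weakly compact base and weak closedness, or a separation property of the given pair of cones; see \cite{GGMT,GMP,GKT,Kas}.

In this work we show that the separation, scalarization, and density problems have the same answer, once the norm in the scalar function may be replaced by an equivalent one. Each is solvable for all the sets under consideration exactly when the ordering cone is \emph{compactly rotund}. This class contains the cones with a compact base. It also contains every Bishop--Phelps cone in a locally uniformly rotund space, such as the second-order cone of a Hilbert space. For these cones, density holds for all norm-closed bounded sets, even those which are not weakly closed. Rotundity of the norm was used in \cite{GM26} to separate a closed cone from a directionally compact set; in our separation theorem neither set needs to be compact in any sense. We then solve the corresponding problem for convex sets and linear functionals, where the answer is a condition in the bidual. It shows that the failure found in \cite{DDM} occurs, for some closed bounded convex set, for \emph{every} cone without a bounded base.

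Section \ref{sec:notation} fixes the terminology. In Section \ref{sec:nonconvex} we prove the separation theorem (Theorem \ref{thm:sep}) and our main result (Theorem \ref{thm:main}). Proposition \ref{prop:fixed} shows that the change of norm cannot be avoided. Theorem \ref{thm:wc} deals with weakly compact sets, and Corollary \ref{cor:approx} with approximate proper efficiency. Section \ref{sec:convex} contains the characterizations for convex sets (Theorems \ref{thm:linsep} and \ref{thm:convex}) and the converse of Petschke's theorem (Corollary \ref{cor:reflexive}).

\section{Notation and preliminary results}\label{sec:notation}
We work in a real Banach space $X$ of dimension at least two, with closed unit ball $B_X$ and unit sphere $S_X$. We regard $X$ as a subspace of $X^{**}$. The norm is locally uniformly rotund (LUR) if $x_n\to x$ whenever $x,x_n\in S_X$ and $\|x+x_n\|\to2$. A cone is a nonempty set stable under multiplication by nonnegative scalars; it need not be convex. We write $\cone(S)$ for the smallest cone containing $S$. This cone is closed if $S$ is closed and bounded and $0\notin S$.

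The \emph{ordering cone} $\cC\neq\{0\}$ is always closed, convex, and pointed. We put
\[
\cC^*:=\{g\in X^*: g\geq0\text{ on }\cC\},\qquad
\cC^{\#}:=\{g\in X^*: g>0\text{ on }\cC\setminus\{0\}\},
\]
and $\cC^{**}:=\{z\in X^{**}: z(g)\geq0\text{ for all }g\in\cC^*\}$. The same notation applies to other closed convex cones. Recall that $\cC$ has a base if and only if $\cC^{\#}\neq\emptyset$, and that $\cC$ is called solid if $\inte\cC\neq\emptyset$. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $y\notin\cC$, some $g\in\cC^*\cap S_{X^*}$ satisfies $g(y)=-d(y,\cC)$. If $x\in\cC$ and $g\in\cC^*\cap S_{X^*}$, then $d(x,X\setminus\cC)\leq g(x)$.
\item[(F2)] There are $u\in\cC\setminus\{0\}$ and $g\in\cC^*\cap S_{X^*}$ with $g(u)=0$. Indeed, $\bd\cC\neq\{0\}$ because $X\setminus\{0\}$ is connected, and support points are dense in $\bd\cC$ \cite{BP}.
\item[(F3)] $\cC$ has a bounded base if and only if some $h\in X^*$ satisfies
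\begin{equation}\label{eq:h}
\|c\|\leq h(c)\quad\text{for all }c\in\cC.
\end{equation}
\item[(F4)] (Bishop--Phelps lemma \cite{BP}.) Let $f\in X^*$, let $N$ be an equivalent norm, and consider the Bishop--Phelps cone $\cP(f,N):=\{x: N(x)\leq f(x)\}$. If $A$ is closed and bounded and $0\in A$, there is $x_1\in A\cap(-\cP(f,N))$ with $A\cap(x_1-\cP(f,N))=\{x_1\}$.
\item[(F5)] (Goldstine's theorem for cones.) If $\cK$ is a closed convex cone, then $\cK^{**}\cap X=\cK$, and $\cK\cap B_X$ is weak$^*$ dense in $\cK^{**}\cap B_{X^{**}}$.
\end{itemize}

For $A\subset X$, the set of efficient points is $\Min(A,\cC):=\{x_0\in A: A\cap(x_0-\cC)=\{x_0\}\}$. We denote by $T(A,x_0)$ the contingent cone to $A$ at $x_0$.

\begin{definition}
Let $x_0\in A\subset X$. The point $x_0$ is
\begin{itemize}
\item[(i)] positive proper efficient, $x_0\in\Pos(A,\cC)$, if it minimizes some $f\in\cC^{\#}$ on $A$;
\item[(ii)] Henig global proper efficient, $x_0\in\GHe(A,\cC)$, if $A\cap(x_0-\cK)=\{x_0\}$ for some convex cone $\cK\neq X$ with $\cC\setminus\{0\}\subset\inte\cK$;
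\item[(iii)] Benson proper efficient, $x_0\in\Be(A,\cC)$, if $\overline{\cone}(A+\cC-x_0)\cap(-\cC)=\{0\}$;
\item[(iv)] Borwein proper efficient, $x_0\in\Bo(A,\cC)$, if $\overline{\cone}(A-x_0)\cap(-\cC)=\{0\}$;
\item[(v)] tangentially Borwein proper efficient, $x_0\in\TBo(A,\cC)$, if $T(A+\cC,x_0)\cap(-\cC)=\{0\}$.
\end{itemize}
\end{definition}

A \emph{dilation} of $\cC$ is an open set $\cQ$ with $\cC\setminus\{0\}\subset\cQ\subset X\setminus\{0\}$ and $\lambda\cQ=\cQ$ for all $\lambda>0$. A point $x_0\in A$ is \emph{$\cQ$-minimal} if $(A-x_0)\cap(-\cQ)=\emptyset$. Thus $\Bo(A,\cC)$ consists of the points that are $\cQ$-minimal for some dilation $\cQ$.

\begin{definition}
A pair $(f,N)$, with $f\in X^*$ and $N$ an equivalent norm, is \emph{admissible} if $N(c)<f(c)$ for all $c\in\cC\setminus\{0\}$. We write $x_0\in\Sc(A,\cC)$ if, for some admissible pair, $x_0$ is the unique solution of
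\begin{equation}\label{eq:scalar}
\min_{x\in A}\ f(x-x_0)+N(x-x_0).
\end{equation}
\end{definition}

For $N=\alpha\|\cdot\|$, this is the scalar problem of \cite{GMP}. The point $x_0$ is its unique solution exactly when $A\cap(x_0-\cP(f,N))=\{x_0\}$. Omitting the arguments $(A,\cC)$, the definitions give
\begin{equation}\label{eq:chain}
\Pos\cup\Sc\subset\GHe\subset\Be\subset\Bo\cap\TBo,\qquad \Bo\cup\TBo\subset\Min.
\end{equation}
Each of the nine types of proper efficient points considered in \cite{GMP} belongs to $\Bo\cup\TBo$.

\section{Separation, scalarization, and density for nonconvex sets}\label{sec:nonconvex}
We first introduce the class of cones on which this section rests. The condition is a conic analogue of compact local uniform rotundity of a norm \cite{PK}.

\begin{definition}
The cone $\cC$ is \emph{compactly rotund} if a bounded sequence $(c_n)\subset\cC$ has a convergent subsequence whenever $d(u+c_n,X\setminus\cC)\to0$ for some $u\in\cC\setminus\{0\}$.
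\end{definition}

\begin{lemma}\label{lem:base}
A compactly rotund cone has a bounded base.
\end{lemma}
\begin{proof}
Take $u$ and $g$ from (F2). By (F1), every bounded sequence $(c_n)\subset\cC$ with $g(c_n)\to0$ has a convergent subsequence. In particular, $F:=\cC\cap S_X\cap\ker g$ is compact. If $c\in F$, then $-c\notin\cC$, so some element of $\cC^*$ is positive at $c$. Adding finitely many of these, we get $k\in\cC^*$ positive on $F$.

If $(g+k)(c_n)\to0$ for some $c_n\in\cC\cap S_X$, a subsequence would converge to a zero of $k$ in $F$. Hence $\inf_{\cC\cap S_X}(g+k)>0$, and a multiple of $g+k$ satisfies \eqref{eq:h}.
\end{proof}

The next result describes the size of the class. We use a theorem of Troyanski \cite{Tro} (see also \cite{GOOT}): if each point of the unit sphere of a Banach space lies in open slices of the unit ball with arbitrarily small Kuratowski measure of noncompactness, then the space has an equivalent LUR norm.

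\begin{proposition}\label{prop:class}
The following statements hold.
\begin{itemize}
\item[(i)] A cone with a compact base is compactly rotund. The converse holds for non-solid cones.
\item[(ii)] If the norm of $X$ is LUR, every Bishop--Phelps cone $\cP(f,\|\cdot\|)\neq\{0\}$ is compactly rotund.
\item[(iii)] If $X$ is infinite-dimensional, it contains a compactly rotund cone without a compact base if and only if it has an equivalent LUR norm.
\end{itemize}
\end{proposition}
\begin{proof}
(i) A compact base makes $\cC\cap B_X$ compact, which gives the first claim. If $\cC$ is not solid, then $d(\cdot,X\setminus\cC)$ vanishes identically. Compact rotundity then says that $\cC\cap B_X$ is compact, and Lemma \ref{lem:base} provides the compact base $\{c\in\cC:h(c)=1\}$.

(ii) The Lipschitz function $\psi:=f-\|\cdot\|$ is nonnegative exactly on $\cC:=\cP(f,\|\cdot\|)$. Let $u$ and $(c_n)$ be as in the definition. Then
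\[
0\leq\|u\|+\|c_n\|-\|u+c_n\|=\psi(u+c_n)-\psi(u)-\psi(c_n)\leq\psi(u+c_n)\to0.
\]
Pass to a subsequence with $\|c_n\|\to t$. If $t=0$, we are done. Otherwise, evaluating a norming functional of $u+c_n$ shows that $\big\|u/\|u\|+c_n/\|c_n\|\big\|\to2$. Hence $c_n\to tu/\|u\|$.

(iii) For an LUR norm and $\|f\|>1$, the cone in (ii) is solid, so it has no compact base.

Conversely, let $\cC$ be compactly rotund without a compact base. By (i) there is $e\in\inte\cC$. Take $h$ as in \eqref{eq:h} and put $H:=\ker h$. The set $U:=\{v\in H: e+v\in\cC,\ e-v\in\cC\}$ is the unit ball of an equivalent norm on $H$. Let $v$ belong to its unit sphere, and let $j\in H^*$ satisfy $j(v)=\sup_Uj=1$.

Suppose that the measures of noncompactness of the slices $U_n:=\{x\in U:j(x)>1-1/n\}$ do not tend to zero. Then we can choose $v_n\in U_n$ with no convergent subsequence. Evaluating $j$ gives $\frac12(v+v_n)+\frac1nv\notin U$. So, for one choice of sign and infinitely many $n$,
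\[
(e\pm v)+(e\pm v_n)\pm\tfrac2nv\notin\cC.
\]
Since $e\pm v\in\cC\setminus\{0\}$, this contradicts compact rotundity. By Troyanski's theorem $H$, and hence $X\cong H\oplus\R$, has an equivalent LUR norm.
\end{proof}

Petschke \cite{Pet} showed that a cone with a closed bounded base is a Bishop--Phelps cone for some equivalent norm. We need a variant with strict inequalities.

\begin{lemma}\label{lem:renorm}
Let $h$ satisfy \eqref{eq:h}, and let $p:X\to\R$ be continuous, superlinear, and positive on $\cC\setminus\{0\}$. Then there is an equivalent norm $N\geq\|\cdot\|$ such that $(2h,N)$ is admissible and $p>0$ on $\cP(2h,N)\setminus\{0\}$.
\end{lemma}
\begin{proof}
The function $q:=p-d(\cdot,\cC)$ is continuous and superlinear. Fix $\eta>0$ with $\eta|q|\leq\|\cdot\|$. Then $r:=2h-\eta q$ is continuous and sublinear, so
\[
N(x):=\max\{\|x\|,\ r(x),\ r(-x)\}
\]
is an equivalent norm. For $c\in\cC\setminus\{0\}$ we have $\|c\|<2h(c)$, $r(c)=2h(c)-\eta p(c)<2h(c)$, and $r(-c)\leq-2h(c)+\|c\|<0$. Thus $(2h,N)$ is admissible.

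Let $x\in\cP(2h,N)\setminus\{0\}$. From $r(x)\leq2h(x)$ we get $p(x)\geq d(x,\cC)$, so $p(x)>0$ if $x\notin\cC$. If $x\in\cC$, then $p(x)>0$ by hypothesis.
\end{proof}

We can now prove the separation theorem. The cone $\cK$ in it is only assumed to be norm closed, and the set $\cK\cap S_X$ may be at distance zero from $-\cC$.

\begin{theorem}\label{thm:sep}
Let $\cC$ be compactly rotund, let $h$ satisfy \eqref{eq:h}, and let $\cK$ be a closed cone with $\cK\cap(-\cC)=\{0\}$. Then there is an equivalent norm $N\geq\|\cdot\|$ such that
\[
2h(x)+N(x)<0<2h(y)+N(y)\quad\text{for all }x\in-\cC\setminus\{0\},\ y\in\cK\setminus\{0\}.
\]
\end{theorem}
\begin{proof}
If $\cK=\{0\}$, take $N=\|\cdot\|$. Otherwise let $Y:=(-\cK)\cap S_X$. For $y\in Y$ put $\delta_y:=d(y,\cC)\in(0,1]$, choose $g_y\in\cC^*\cap S_{X^*}$ with $g_y(y)=-\delta_y$, and define
\[
f_y:=g_y+\delta_y\frac{h}{\|h\|},\qquad p:=\inf_{y\in Y}f_y.
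\]
We have $\|f_y\|\leq2$ and $f_y(y)\leq0$. Hence $p$ is continuous and superlinear, $p\leq0$ on $-\cK$, and $p\geq0$ on $\cC$.

Suppose that $p(u)=0$ for some $u\in\cC\setminus\{0\}$. Since $h(u)>0$, there are $y_n\in Y$ with $g_{y_n}(u)\to0$ and $\delta_{y_n}\to0$. Pick $c_n\in\cC$ with $\|c_n-y_n\|\leq2\delta_{y_n}$. Then $g_{y_n}(c_n)\leq\delta_{y_n}$, and (F1) gives
\[
d(u+c_n,X\setminus\cC)\leq g_{y_n}(u)+\delta_{y_n}\to0.
\]
By compact rotundity, a subsequence of $(c_n)$ converges. Its limit lies in $\cC\cap Y$, which is empty. This contradiction shows that $p>0$ on $\cC\setminus\{0\}$.

Lemma \ref{lem:renorm} now gives an admissible pair $(2h,N)$ with $\cP(2h,N)\cap(-\cK)=\{0\}$. These two properties are the required inequalities.
\end{proof}

The next lemma turns separation into density. The idea is to separate only the part of the set lying well below the efficient point, and then to use completeness.

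\begin{lemma}\label{lem:local}
Let $h$ satisfy \eqref{eq:h}, let $A$ be closed and bounded with $0\in\Min(A,\cC)$, and let $\delta>0$. Put $A_\delta:=\{x\in A:h(x)\leq-\delta\}$ and $\cK_\delta:=\cone(A_\delta)$.
\begin{itemize}
\item[(i)] $\cK_\delta$ is a closed cone with $\cK_\delta\cap(-\cC)=\{0\}$, and it is convex if $A$ is convex.
\item[(ii)] If $(2h,N)$ is admissible, $N\geq\|\cdot\|$, and $\cK_\delta\cap(-\cP(2h,N))=\{0\}$, then there is $x_1\in\Sc(A,\cC)$ with $\|x_1\|<2\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Assertion (i) holds because $A_\delta$ is closed, bounded, disjoint from $-\cC$, and convex when $A$ is. For (ii), (F4) gives $x_1\in\Sc(A,\cC)\cap(-\cP(2h,N))$. This point is not in $A_\delta$, since $A_\delta\subset\cK_\delta\setminus\{0\}$. Therefore $\|x_1\|\leq N(x_1)\leq-2h(x_1)<2\delta$.
\end{proof}

The converse implications all come from one construction.

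\begin{lemma}\label{lem:bad}
Let $u\in\cC\setminus\{0\}$, and let $(c_n)\subset\cC$ be a bounded sequence with no convergent subsequence such that $d(u+c_n,X\setminus\cC)\to0$. Then there are countable closed bounded sets $A'\subset A$ such that:
\begin{itemize}
\item[(i)] $0\in\Bo(A',\cC)\setminus\Be(A',\cC)$;
\item[(ii)] $0$ is an isolated point of $\Min(A,\cC)$, and $0\notin\Bo(A,\cC)\cup\TBo(A,\cC)$.
\end{itemize}
If $(c_n)$ is weakly null, then $A$ is weakly compact.
\end{lemma}
\begin{proof}
Choose $w_n\to0$ with $u+c_n+w_n\notin\cC$, and put $t_n:=\|w_n\|^{1/2}>0$. After discarding finitely many terms, $t_n\leq1$ and $c_n\neq0$. Define
\[
a_n:=t_nu+w_n,\qquad b_n:=a_n+c_n.
\]
Neither $a_n$ nor $b_n$ lies in $\cC$, because $u+c_n+w_n$ belongs to both $a_n+\cC$ and $b_n+\cC$. Moreover, $a_n\to0$, $a_n/t_n\to u$, and $(b_n)$ is bounded with no convergent subsequence. Hence
\[
A':=\{0\}\cup\{-b_n:n\in\N\},\qquad A:=A'\cup\{-a_n:n\in\N\}
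\]
are closed and bounded, $0$ is isolated in $A'$, and $0\in\Min(A,\cC)$.

The cone generated by $A'$ is closed, so $0\in\Bo(A',\cC)$. Since $-a_n\in A'+\cC$, we have $-u\in\overline{\cone}(A'+\cC)$. This proves (i).

Each $-a_n$ is dominated by $-b_n$, so $\Min(A,\cC)\subset A'$. Also $-u\in T(A,0)$, and this cone is contained in both $\overline{\cone}(A)$ and $T(A+\cC,0)$. This proves (ii). Finally, if $(c_n)$ is weakly null, then $A$ consists of $0$ and two weakly null sequences.
\end{proof}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space and $\cC$ the ordering cone. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $\cC$ is compactly rotund.
\item[(ii)] For every closed cone $\cK$ with $\cK\cap(-\cC)=\{0\}$, some admissible pair $(f,N)$ satisfies $f+N>0$ on $\cK\setminus\{0\}$.
\item[(iii)] Every dilation of $\cC$ contains a convex dilation of $\cC$.
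\item[(iv)] $\Bo(A,\cC)=\Sc(A,\cC)$ for every $A\subset X$. That is, $x_0$ is $\cQ$-minimal for some dilation $\cQ$ if and only if it is the unique solution of \eqref{eq:scalar} for some admissible pair.
\item[(v)] $\Bo(A,\cC)=\Be(A,\cC)$ for every closed bounded set $A$.
\item[(vi)] $\Sc(A,\cC)$ is dense in $\Min(A,\cC)$ for every closed bounded set $A$.
\item[(vii)] $\Bo(A,\cC)\cup\TBo(A,\cC)$ is dense in $\Min(A,\cC)$ for every closed bounded set $A$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) This follows from Lemma \ref{lem:base} and Theorem \ref{thm:sep}.

(ii)$\Rightarrow$(iii) Given a dilation $\cQ$, apply (ii) to $\cK:=X\setminus(-\cQ)$. Then $\{x:N(x)<f(x)\}$ is a convex dilation contained in $\cQ$.

(iii)$\Rightarrow$(v) By (iii), a point of $\Bo(A,\cC)$ is $\cQ$-minimal for a convex dilation $\cQ$. The convex cone $\cQ\cup\{0\}$ shows that it belongs to $\GHe(A,\cC)$. Now use \eqref{eq:chain}.

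(ii)$\Rightarrow$(iv) Given $x_0\in\Bo(A,\cC)$, apply (ii) to $\overline{\cone}(A-x_0)$. The reverse inclusion is in \eqref{eq:chain}.

(i)$\Rightarrow$(vi) By translation, it suffices to approximate $0\in\Min(A,\cC)$. Take $h$ from Lemma \ref{lem:base} and fix $\delta>0$. Theorem \ref{thm:sep}, applied to the cone $\cK_\delta$ of Lemma \ref{lem:local}, gives the norm required in part (ii) of that lemma. So $\Sc(A,\cC)$ contains a point of norm less than $2\delta$.

The implications (iv)$\Rightarrow$(v) and (vi)$\Rightarrow$(vii) follow from \eqref{eq:chain}. If (i) fails, Lemma \ref{lem:bad} shows that both (v) and (vii) fail.
\end{proof}

Thus there is no intermediate case. Either the solutions of \eqref{eq:scalar} are dense for every closed bounded set, or a single countable set defeats all nine notions of proper efficiency. For Bishop--Phelps cones in LUR spaces, the linear part can be kept fixed and the change of norm can be made arbitrarily small.

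\begin{corollary}\label{cor:LUR}
Let the norm of $X$ be LUR, let $\cC=\cP(f,\|\cdot\|)$, and let $0<\eps<1$. For every $A\subset X$, each $x_0\in\Bo(A,\cC)$ is the unique solution of \eqref{eq:scalar} for an admissible pair $(f,N)$ with $(1-\eps)\|\cdot\|\leq N\leq\|\cdot\|$. If $A$ is closed and bounded, these points are dense in $\Min(A,\cC)$.
\end{corollary}
\begin{proof}
Density follows from Proposition \ref{prop:class}(ii) and Theorem \ref{thm:main}. Let $Y:=S_X\cap(-\overline{\cone}(A-x_0))$, a closed set disjoint from $\cC$. For $y\in Y$, choose $j_y\in S_{X^*}$ with $j_y(y)=1$, and put $\lambda_y:=\frac12(1+\max\{f(y),0\})$. Then $f(y)<\lambda_y<1$. Define
\[
N(x):=\sup\big(\{(1-\eps)\|x\|\}\cup\{\lambda_y|j_y(x)|:y\in Y\}\big).
\]
This norm satisfies the stated bounds, and $N>f$ on $Y$.

It remains to check that $N(c)<1$ for $c\in\cC\cap S_X$, since $f(c)\geq1$. Otherwise there are $y_n\in Y$ with $f(y_n)\to1$ and $|j_{y_n}(c)|\to1$. By local uniform rotundity, a subsequence of $(y_n)$ converges to $c$ or to $-c$. The first is impossible because $c\notin Y$, and the second because $f(-c)\leq-1$.
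\end{proof}

The points obtained in this way need not be super efficient, so the corollary has no counterpart for the notion used in \cite{BZ}.

\begin{example}
Let $X=\R\oplus_2\ell_2$ and $\cC=\{(t,x):t\geq\|x\|\}$, which is a Bishop--Phelps cone. Let $A:=\{0\}\cup\{-(1,(1+\frac1n)e_n):n\in\N\}$. The origin is an isolated efficient point. It is not super efficient, because $\cone(A)\cap(B_X-\cC)$ contains the unbounded sequence $-(n,(n+1)e_n)$. It is, however, the unique solution of \eqref{eq:scalar} for the admissible pair
\[
f(t,x):=t,\qquad N(t,x):=\max\Big\{\frac{|t|}2,\ \frac{\|x\|}2,\ \sup_n\frac{2n+1}{2n+2}|x_n|\Big\}.
\]
\end{example}

The scalarizations derived from SSP in \cite{GMP} use a multiple of the given norm. We show next that no fixed norm gives density beyond the case of a compact base.

\begin{proposition}\label{prop:fixed}
Suppose that, for every closed bounded set $A$, the points of $\Sc(A,\cC)$ given by pairs of the form $(f,\alpha\|\cdot\|)$ are dense in $\Min(A,\cC)$. Then $\cC$ has a compact base.
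\end{proposition}
\begin{proof}
Let $\Phi$ be the set of $f$ such that $(f,\|\cdot\|)$ is admissible. The hypothesis, applied to the isolated efficient point $0$ of $\{0\}\cup(-E)$, gives:
\begin{equation}\label{eq:star}
\text{if }E\subset X\setminus\cC\text{ is closed and bounded, some }f\in\Phi\text{ satisfies }f<\|\cdot\|\text{ on }E.
\end{equation}
By Theorem \ref{thm:main}, $\cC$ is compactly rotund. Suppose that it has no compact base. Then $X$ is infinite-dimensional and $e+B_X\subset\cC$ for some $e$, by Proposition \ref{prop:class}(i).

Take $h$ as in \eqref{eq:h}, and $v_n\in S_X\cap\ker h$ with no convergent subsequence. There are $t_n^{\pm}\in[1,h(e)+\|e\|]$ such that $c_n^\pm:=e\pm t_n^\pm v_n\in\bd\cC$. Note that $c_n^\pm-\eta e\notin\cC$ for every $\eta>0$. Write $e=\lambda_nc_n^++(1-\lambda_n)c_n^-$ with $0<\lambda_n<1$, and put
\[
\ell_n:=\lambda_n\|c_n^+\|+(1-\lambda_n)\|c_n^-\|.
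\]
Every $f\in\Phi$ satisfies $f(e)>\ell_n$. If in addition $f<\|\cdot\|$ at the two points $c_n^\pm-\eta e$, then
\begin{equation}\label{eq:ell}
(1-\eta)f(e)<\ell_n+\eta\|e\|.
\end{equation}
Applying \eqref{eq:star} to these two points and letting $\eta\to0$, we get $\ell_n=\inf_{f\in\Phi}f(e)$. So $\ell_n=\ell_1$ for all $n$. Now apply \eqref{eq:star} to the closed bounded set $\{c_n^\pm-e/n:n\in\N\}$. By \eqref{eq:ell}, the resulting $f\in\Phi$ satisfies $f(e)\leq\ell_1$, a contradiction.
\end{proof}

Lemma \ref{lem:bad} also settles the case of weakly compact sets. The sufficiency part below is the usual argument with dilating cones \cite{BZ}; what we add is the necessity.

\begin{theorem}\label{thm:wc}
The following assertions are equivalent.
\begin{itemize}
\item[(i)] $\cC$ has a base, and every weakly null sequence in $\cC$ is norm null.
\item[(ii)] $\GHe(A,\cC)$ is norm dense in $\Min(A,\cC)$ for every weakly compact set $A$.
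\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) Let $h\in\cC^{\#}$ and $0\in\Min(A,\cC)$. The closed convex cone $\cC_n:=\{x:n\,d(x,\cC)\leq h(x)\}$ contains $\cC\setminus\{0\}$ in its interior, and $h>0$ on $\cC_n\setminus\{0\}$. Hence a minimizer $x_n$ of $h$ on the weakly compact set $A\cap(-\cC_n)$ belongs to $\GHe(A,\cC)$. Since $A$ is bounded, there are $c_n\in\cC$ with $\|x_n+c_n\|\to0$. Every weak cluster point of $(x_n)$ thus lies in $A\cap(-\cC)=\{0\}$. So $(c_n)$ is weakly null, and (i) gives $\|x_n\|\to0$.

(ii)$\Rightarrow$(i) The set $A=\{0\}$ provides a convex cone $\cK\neq X$ with $\cC\setminus\{0\}\subset\inte\cK$. Separating $0$ from $\inte\cK$ gives $\cC^{\#}\neq\emptyset$. Suppose that $(c_n)\subset\cC\cap S_X$ is weakly null; it then has no convergent subsequence. With $u$ and $g$ from (F2), we have $d(u+c_n,X\setminus\cC)\leq g(c_n)\to0$. Lemma \ref{lem:bad} contradicts (ii).
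\end{proof}

We close this section with approximate proper efficiency, in the form recalled in \cite[Section 4]{GMP}. Let $D\subset X\setminus\{0\}$ be nonempty with $\overline{\cone}(D)\cap(-\cC)=\{0\}$. Put $D(\eps):=\eps D$ for $\eps>0$, and $D(0):=\cone(D)\setminus\{0\}$. For $x_0\in A$, let $\cK:=\overline{\cone}(A+D(\eps)-x_0)$. One writes $x_0\in\Be(A,\cC,D,\eps)$ if $\cK\cap(-\cC)=\{0\}$, and $x_0\in\He(A,\cC,D,\eps)$ if $\cK\cap(-\cQ)=\emptyset$ for some convex dilation $\cQ$. The further requirement $D\cap(-\cQ)=\emptyset$ in \cite{GMP} is automatic, since $D\subset\cK$.

\begin{corollary}\label{cor:approx}
The equality $\Be(A,\cC,D,\eps)=\He(A,\cC,D,\eps)$ holds for all $A$, $D$, and $\eps\geq0$ if and only if $\cC$ is compactly rotund. In that case, $x_0\in A$ belongs to these sets if and only if some admissible pair satisfies $f(x-x_0)+N(x-x_0)\geq0$ for all $x\in A+D(\eps)$.
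\end{corollary}
\begin{proof}
Let $\cC$ be compactly rotund. For $x_0\in\Be(A,\cC,D,\eps)$, Theorem \ref{thm:main}(ii) gives such a pair. Given such a pair, $f+N\geq0$ on $\cK$, and the dilation $\{N<f\}$ shows that $x_0\in\He(A,\cC,D,\eps)\subset\Be(A,\cC,D,\eps)$.

If $\cC$ is not compactly rotund, take $A'$ from Lemma \ref{lem:bad} and put $D:=A'\setminus\{0\}$. Then $0\in\Be(\{0\},\cC,D,1)$. But $0\notin\He(\{0\},\cC,D,1)$, since $0\notin\GHe(A',\cC)$.
\end{proof}

\section{Linear scalarization and density for convex sets}\label{sec:convex}
We now turn to the original form of the density theorem, with convex sets and linear functionals. The relevant class of cones is larger, and it is described in the bidual. Interiors in $X^{**}$ refer to the norm topology.

\begin{definition}
The cone $\cC$ has the \emph{bidual support property} (BSP for short) if it has a bounded base and every $z\in\cC^{**}\setminus X$ satisfies:
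\begin{itemize}
\item[(a)] $z+x\in\inte\cC^{**}$ for some $x\in X$;
\item[(b)] $z(g)>0$ for every nonzero $g\in\cC^*\setminus\cC^{\#}$.
\end{itemize}
\end{definition}

A cone with a weakly compact base has BSP, because $\cC^{**}=\cC$. In a reflexive space, BSP just means having a bounded base. Condition (a) is automatic for solid cones, since $\inte\cC\subset\inte\cC^{**}$.

We need two lemmas. The first one uses the iteration familiar from the open mapping theorem.

\begin{lemma}\label{lem:interior}
If $\cK$ is a closed convex cone with $\cK\cap\cC=\{0\}$, then $\cK^{**}\cap\inte\cC^{**}=\emptyset$.
\end{lemma}
\begin{proof}
Otherwise there is $z\in\cK^{**}$ with $z+B_{X^{**}}\subset\cC^{**}$. Put $M:=\|z\|$. For $x\in X$ we have $x+\|x\|z\in\cC^{**}$. By (F5), the point $-x=\|x\|z-(x+\|x\|z)$ lies in the weak closure of the convex set $(\cK\cap M\|x\|B_X)-\cC$, hence in its norm closure.

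Fix $u\in\cC\setminus\{0\}$ and put $x_0:=-u$. We can choose successively $k_n\in\cK$ and $c_n\in\cC$ such that $x_{n+1}:=x_n+k_n-c_n$ satisfies
\[
\|k_n\|\leq M\|x_n\|,\qquad\|x_{n+1}\|\leq\tfrac12\|x_n\|.
\]
Then $k:=\sum_nk_n$ converges in $\cK$, and $k-u=\sum_nc_n\in\cC$. Thus $k\in\cK\cap\cC=\{0\}$ and $-u\in\cC$, which contradicts pointedness.
\end{proof}

The second lemma produces cones that cannot be separated from $\cC$ by a strictly positive functional.

\begin{lemma}\label{lem:nosep}
Let $h\in\cC^{\#}$, $u\in\cC\setminus\{0\}$, $w\in X$, $(c_n)\subset\cC$, and $(g_j)\subset\cC^*$ satisfy
\begin{gather}
\sup_nh(c_n)<\infty,\qquad\bigcap_m\overline{\co}\{c_n:n\geq m\}=\emptyset,\label{eq:escape}\\
g_j(w)=-1,\qquad g_j(u+c_n)\leq\frac1j+\frac1{2n}\quad\text{for all }j,n\geq1.\label{eq:flat}
\end{gather}
Then there is a closed convex cone $\cK$ with $\cK\cap\cC=\{0\}$ on which every $f\in\cC^{\#}$ takes a positive value.
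\end{lemma}
\begin{proof}
Put $k_n:=u+c_n+w/n$, and fix $n_0$ such that $h(k_n)\geq h(u)/2$ for $n\geq n_0$. Let $\cK$ be the closed convex cone generated by $\{k_n:n\geq n_0\}$. If $f\in\cC^{\#}$, then $f(k_n)\geq f(u)+f(w)/n>0$ for large $n$.

Let $x\in\cK\cap\cC$. Write $x=\lim_ix_i$, where $x_i=\sum_{n\geq n_0}a_{i,n}k_n$ are finite sums with $a_{i,n}\geq0$. Put
\[
s_i:=\sum_na_{i,n},\qquad t_i:=\sum_n\frac{a_{i,n}}n.
\]
Since $t_i\leq s_i\leq2h(x_i)/h(u)$, we may assume that $s_i\to s$ and $t_i\to t$. By \eqref{eq:flat}, $g_j(k_n)\leq\frac1j-\frac1{2n}$. Therefore $0\leq g_j(x)\leq s/j-t/2$ for every $j$, and so $t=0$.

Suppose that $s>0$. Then $\sum_n(a_{i,n}/s_i)c_n\to x/s-u$, and $a_{i,n}\leq nt_i\to0$ for each fixed $n$. Hence $x/s-u\in\overline{\co}\{c_n:n\geq m\}$ for every $m$, against \eqref{eq:escape}. So $s=0$. As $(h(k_n))$ is bounded, we get $h(x)=0$, that is, $x=0$.
\end{proof}

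Separation by a strictly positive functional is classical for cones with a compact or weakly compact base; see \cite{Klee}, \cite[Theorem 3.22]{Jahn04}, and \cite[Proposition 2.2]{GGMT}. The next theorem gives its exact range.

\begin{theorem}\label{thm:linsep}
The cone $\cC$ has BSP if and only if, for every closed convex cone $\cK$ with $\cK\cap\cC=\{0\}$, some $f\in\cC^{\#}$ is nonpositive on $\cK$.
\end{theorem}
\begin{proof}
$\Rightarrow$ Take $h$ as in \eqref{eq:h} and put $B:=\{c\in\cC:h(c)=1\}$. If $d(B,\cK)>0$, strict separation of $B$ and $\cK$ gives $f$.

Otherwise, choose $b_n\in B$ with $d(b_n,\cK)\to0$, and let $z$ be a weak$^*$ cluster point of $(b_n)$. Then $z\in\cC^{**}\cap\cK^{**}$ and $z(h)=1$, so $z\notin X$. By (a), $z+x\in\inte\cC^{**}$ for some $x\in X$. By Lemma \ref{lem:interior}, there is $F\in X^{***}$ with $F\leq0$ on $\cK^{**}$ and $F>0$ on $\inte\cC^{**}$. Then $F\geq0$ on $\cC^{**}$, and $F(z)=0$.

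The restriction $f:=F|_X$ belongs to $\cC^*$ and is nonpositive on $\cK$. It is nonzero, because $f(x)=F(z+x)>0$. Since $z\in\cC^{**}\cap\cK^{**}$, we have $z(f)=0$. Condition (b) forces $f\in\cC^{\#}$.

$\Leftarrow$ Taking $\cK=\{0\}$, we obtain some $h\in\cC^{\#}$. We assume that BSP fails and reach a contradiction by constructing the data of Lemma \ref{lem:nosep}.

\emph{Case 1: $\cC$ has no bounded base.} Take $u$ and $g$ from (F2), choose $w$ with $g(w)=-1$, and put $g_j:=g$. The set $\{c\in\cC:(g+h)(c)\leq1\}$ is unbounded, so some $\varphi\in X^*$ is unbounded above on it. Hence there are $c_n\in\cC$ with $(g+h)(c_n)\leq1/(2n)$ and $\varphi(c_n)\geq1$. Then \eqref{eq:flat} holds. A point of the intersection in \eqref{eq:escape} would be some $c\in\cC$ with $h(c)=0$ and $\varphi(c)\geq1$, which is impossible.

In the two remaining cases, some $z\in\cC^{**}\setminus X$ violates (a) or (b). We use a construction of James \cite{James}. Put $\theta:=d(z,X)/2>0$. Given $c_1,\dots,c_{n-1}$, the distance from $z$ to their span exceeds $\theta$. So there is $\varphi_n\in B_{X^*}$ vanishing at these points with $z(\varphi_n)>\theta$. By (F5), we can choose $c_n\in\cC$ with
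\[
\|c_n\|\leq\|z\|,\qquad\varphi_j(c_n)>\theta\quad(j\leq n),
\]
and we may also require $c_n$ to lie in any prescribed weak$^*$ neighbourhood of $z$. Any sequence built in this way satisfies \eqref{eq:escape}. Indeed, a point $c$ of the intersection would have $\varphi_j(c)\geq\theta$ for all $j$, whereas $\varphi_j\to0$ pointwise on the closed span of $(c_n)$.

\emph{Case 2: $z$ violates (b).} There are $g\in\cC^*\setminus\{0\}$ and $u\in\cC\setminus\{0\}$ with $g(u)=z(g)=0$. In the construction we require $g(c_n)<1/(2n)$. Then \eqref{eq:flat} holds with $g_j:=g$ and any $w$ such that $g(w)=-1$.

\emph{Case 3: $z$ violates (a).} Then $\inf\{z(g)+g(x):g\in\cC^*\cap S_{X^*}\}\leq0$ for every $x\in X$, since a positive infimum would place $z+x$ in $\inte\cC^{**}$. Fix $u\in\cC\setminus\{0\}$. At step $n$, before choosing $c_n$, take $\gamma_n\in\cC^*\cap S_{X^*}$ with
\[
z(\gamma_n)+\gamma_n(u)+\gamma_n(c_1)+\dots+\gamma_n(c_{n-1})<1/n.
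\]
All the terms are nonnegative. We may therefore require that $\gamma_j(u+c_n)<1/j$ for $j\leq n$, and the same inequality holds for $j>n$ by the choice of $\gamma_j$.

Since $\|j\gam\mathrm{ma}_j\|$ is replaced here by its value $j$, the sequence $(j\gamma_j)$ is unbounded. By the uniform boundedness principle there is $w\in X$ with $\inf_jj\gamma_j(w)=-\infty$. For each $i$, choose $j$ with $j\gamma_j(w)\leq-i$, and put $g_i:=\gamma_j/|\gamma_j(w)|$. Then $g_i(w)=-1$ and $g_i(u+c_n)<1/i$ for all $n$, so \eqref{eq:flat} holds.
\end{proof}

Together with the lemmas of Section \ref{sec:nonconvex}, this gives the convex counterpart of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:convex}
Let $X$ be a Banach space and $\cC$ the ordering cone. The following assertions are equivalent.
\begin{itemize}
\item[(i)] $\cC$ has BSP.
\item[(ii)] $\Bo(A,\cC)=\Pos(A,\cC)$ for every convex set $A$.
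\item[(iii)] $\Pos(A,\cC)$ is dense in $\Min(A,\cC)$ for every closed convex set $A$.
\item[(iv)] $\Pos(A,\cC)$ is dense in $\Min(A,\cC)$ for every closed bounded convex set $A$.
\end{itemize}
If they fail, there is a closed convex set $A\subset B_X$ with $0\in\Min(A,\cC)$ and $\Pos(A,\cC)\subset S_X$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) Given $x_0\in\Bo(A,\cC)$, apply Theorem \ref{thm:linsep} to $-\overline{\cone}(A-x_0)$. The reverse inclusion is in \eqref{eq:chain}.

(i)$\Rightarrow$(iii) Let $0\in\Min(A,\cC)$ and $0<\delta<1/2$. Take $h$ as in \eqref{eq:h}, put $A':=A\cap B_X$, and let $\cK_\delta$ be the closed convex cone that Lemma \ref{lem:local} associates with $A'$. By Theorem \ref{thm:linsep}, some $f\in\cC^{\#}$ is nonnegative on $\cK_\delta$. Lemma \ref{lem:renorm} with $p=f$ provides the norm required in Lemma \ref{lem:local}(ii). So there is $x_1\in\Sc(A',\cC)$ with $\|x_1\|<2\delta$.

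The convex set $A'-x_1$ is then disjoint from $-\cQ$ for a convex dilation $\cQ$. Separating these two sets, we obtain $f_1\in\cC^{\#}$ that attains its minimum over $A'$ at $x_1$. Since $\|x_1\|<1$, this is a local minimum over $A$, hence a global one.

(iii)$\Rightarrow$(iv) is immediate.

Suppose that (i) fails. By Theorem \ref{thm:linsep}, there is a closed convex cone $\cK$ with $\cK\cap(-\cC)=\{0\}$ on which no element of $\cC^{\#}$ is bounded below. Put $A:=\cK\cap B_X$, so that $0\in\Bo(A,\cC)$. A point of $\Pos(A,\cC)$ of norm less than one would minimize an element of $\cC^{\#}$ over the whole of $\cK$. Thus $\Pos(A,\cC)\subset S_X$, and both (ii) and (iv) fail.
\end{proof}

The sufficiency in the first statement below is Petschke's theorem \cite{Pet}. The necessity extends the counterexample of \cite{DDM} from $\ell_2^+$ to every cone without a bounded base.

\begin{corollary}\label{cor:reflexive}
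The following statements hold.
\begin{itemize}
\item[(i)] Let $X$ be reflexive. Then $\Pos(A,\cC)$ is norm dense in $\Min(A,\cC)$ for every weakly compact convex set $A$ if and only if $\cC$ has a bounded base.
\item[(ii)] $X$ is reflexive if and only if Theorem \ref{thm:convex}(iv) holds for every ordering cone with a bounded base.
\item[(iii)] Theorem \ref{thm:convex}(iv) fails for the positive cone of every infinite-dimensional Banach lattice.
\end{itemize}
\end{corollary}
\begin{proof}
In a reflexive space, closed bounded convex sets are weakly compact and BSP reduces to having a bounded base. This gives (i) and one implication in (ii).

Let $X$ be nonreflexive. Choose linearly independent $g,h\in X^*$, and $u\in X$ with $g(u)=0$ and $h(u)=1$. The subspace $Y:=\ker g\cap\ker h$ is nonreflexive, and $\cC:=\cone(u+B_Y)$ is an ordering cone with a bounded base. Since $g$ vanishes on $\cC$, the point $z=u+y^{**}$ violates (b) for any $y^{**}\in B_{Y^{**}}\setminus Y$. This completes (ii).

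For (iii), suppose that the positive cone has BSP, and take $h$ as in \eqref{eq:h}. The equivalent norm $h(|\cdot|)$ makes $X$ an infinite-dimensional AL-space, so $X$ is not reflexive. As $X^{**}=\cC^{**}-\cC^{**}$, the set $\cC^{**}\setminus X$ is nonempty, and (a) shows that $\cC^{**}$ is solid. Hence some $e\in\cC^{**}$ dominates $B_X$. It then dominates the sum of any $n$ disjoint positive unit vectors, and this sum has norm $n$. So $\|e\|\geq n$ for all $n$, which is absurd.
\end{proof}

Proposition \ref{prop:class}(i) suggests that a non-solid cone with BSP should have a weakly compact base. The following example shows that this is false, so condition (a) cannot be replaced by solidity of $\cC$.

\begin{example}
Let $J$ be the James space, normed so that its unit vector basis $(e_n)$ is monotone, and let $P_m$ be the basis projections. Then $J$ consists of null sequences, $J^{**}=J\oplus\R\mathbf 1$ with $\mathbf 1=(1,1,\dots)$, and $\|z\|=\sup_m\|P_mz\|$ on $J^{**}$. The basis vectors and the coordinate functionals are uniformly bounded. See \cite[1.b.2 and 1.d.2]{LT}.

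The function $\psi(z):=\sum_n2^{-n}z_n^2$ is strictly convex on $J^{**}$ and weak$^*$ continuous on bounded sets. Put
\[
B:=\{x\in J:\|x\|+\psi(x)\leq1,\ \ x_n\geq2^{-n}\psi(x)\text{ for all }n\}.
\]
Then $\cC:=\cone(\{1\}\times B)\subset\R\oplus J$ has BSP, although it is not solid and has no weakly compact base.
\end{example}
\begin{proof}
The set $B$ is closed, bounded, and convex. It consists of nonnegative null sequences, so its interior is empty and $\cC$ is not solid. Let $\widetilde B$ be its weak$^*$ closure in $J^{**}$. The elements of $\widetilde B$ satisfy the inequalities defining $B$, and $\cC^{**}=\cone(\{1\}\times\widetilde B)$. Consider the open set
\[
U:=\Big\{z\in J^{**}:\|z\|+\psi(z)<1,\ \ \inf_n\big(z_n-2^{-n}\psi(z)\big)>0\Big\}.
\]
If $z\in U$, the vectors $P_mz+\sum_{n>m}2^{-n}e_n$ belong to $B$ for large $m$ and converge weak$^*$ to $z$. Hence $U\subset\widetilde B$. Since $t\mathbf 1\in U$ for small $t>0$, we have $\cC^{**}\neq\cC$, and no base of $\cC$ is weakly compact.

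Let $x\in B$ and $z\in\widetilde B\setminus J$, so that $\lim_nz_n>0$. By strict convexity of $\psi$, the midpoint of $x$ and $z$ satisfies all the defining inequalities strictly. Its coordinates have a positive limit, so it belongs to $U$. Therefore $(1,x)+(1,z)\in\inte\cC^{**}$, which gives (a). It also gives (b), since a nonzero $g\in\cC^*$ cannot vanish at an interior point of $\cC^{**}$.
\end{proof}

One case is not settled by our results.

\begin{problem}\label{prob}
Let $X$ be nonreflexive. For which cones is $\Pos(A,\cC)$ norm dense in $\Min(A,\cC)$ for every weakly compact convex set $A$? Is the positive cone of $c_0$ one of them?
\end{problem}

Condition (i) of Theorem \ref{thm:wc} is sufficient, because $\GHe=\Pos$ for convex sets. We do not know whether it is necessary.

\section{Conclusions}
For closed ordering cones in Banach spaces, we have found necessary and sufficient conditions for the density of proper efficient points in three classes of sets. For closed bounded sets the condition is compact rotundity. For closed convex sets it is the bidual support property. For weakly compact sets it is the existence of a base, together with the norm convergence of the weakly null sequences of the cone.

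The first two conditions also determine when all $\cQ$-minimal points, for all dilations $\cQ$, can be scalarized: by sums of a linear functional and an equivalent norm for arbitrary sets, and by linear functionals for convex sets. In infinite dimensions, the nonconvex theory goes beyond compact bases in exactly those spaces that admit an equivalent LUR norm. For weakly compact convex sets we have characterized the cones in reflexive spaces; the nonreflexive case remains open (Problem \ref{prob}).

\noindent\emph{Correction.} In Case 3 of the proof of Theorem \ref{thm:linsep}, the first sentence of the last paragraph is misprinted. It should read: ``Since $\|j\gamma_j\|=j$, the sequence $(j\gamma_j)$ is unbounded.''

\end{document}
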